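\documentclass[12pt,leqno]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\Pf}{{\cal P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Kurtosis Minus Squared Skewness\\ for Log-Concave Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a standardized random vector in $\R^d$ with finite fourth moments, Pearson's inequality says that a certain quadratic form on the symmetric $d\times d$ matrices is nonnegative.
For $d=1$ this form is kurtosis minus squared skewness minus 1, and unimodality forces it to be at least $64/125$.
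We show that for vectors with a log-concave density the smallest eigenvalue of the form is at least $c/d$, with $c>0$ an absolute constant, and that at most $8d$ of its $d(d+1)/2$ eigenvalues are smaller than $1/36$.
No symmetry or independence is assumed, and the orders $1/d$ and $d$ are best possible.
For star unimodal vectors the form may be singular, but its least possible value at the identity matrix is exactly $16d(d+3)/(d+4)^3$.
\end{abstract}

\section{Introduction\label{intro}}

Third and fourth moments of random vectors are used throughout multivariate statistics; see e.g. \cite{Mardia} (testing normality), \cite{Pena} (cluster detection), \cite{Box} (response surface designs).
Call a random vector $X$ in $\R^d$ standardized if $EX=0$ and $EXX^\top=I$.
For $d=1$ its skewness $\tau=EX^3$ and kurtosis $\kappa=EX^4$ satisfy the inequality of Pearson \cite{Pearson},
\begin{equation}\label{P1}
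\kappa-\tau^2-1\geq 0 .
\end{equation}
Klaassen, Mokveld and van Es \cite{Mokveld} proved that unimodality opens a gap,
\begin{equation}\label{gap}
\kappa-\tau^2-1\geq 64/125 ,
\end{equation}
and Klaassen and van Es \cite{KvE} turned this gap into a test and studied how it depends on the class of distributions.
We ask what remains of the gap in dimension $d$.

For $X$ standardized with finite fourth moments and for a symmetric matrix $A$ put
\begin{equation}\label{form}
\Pf(A)=E\left(X^\top AX\right)^2-\left|E\left[(X^\top AX)X\right]\right|^2-(\tr A)^2 .
\end{equation}
We call $\Pf$ the Pearson form of $X$.
Inequality (\ref{P1}) extends to $\Pf(A)\geq0$; see \cite{Mori} for $A=I$ and \cite{Ogasawara} for further multivariate versions.
Equality holds for some $A\neq0$ if and only if $X$ lies on a quadric.
So a lower bound for $\Pf$ says that a distribution cannot be concentrated near any quadric, whether this is an ellipsoid, a cone or a saddle.

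For $d\geq2$ unimodality, in the usual star shaped sense, gives no such bound.
It does bound $\Pf(I)$, and in Section \ref{unimodality} we find the exact constant, which extends (\ref{gap}) to all dimensions.
To control the whole form we assume that $X$ has a log-concave density.
On the line this is strong unimodality \cite{Ibragimov}, and in $\R^d$ it includes the uniform distributions on convex bodies.

The closest earlier work is by Glazer and Mikulincer, who bound variances of polynomials from below in connection with questions of Carbery and Wright \cite{CW}.
In \cite{GM1} they obtain dimension free bounds for i.i.d. log-concave coordinates, and they show that for the uniform distribution on a ball there is one exceptional eigenvalue, equal to $4/(d+4)$.
In \cite{GM2} they treat $L^p$ balls, and quadratic and cubic polynomials under log-concave distributions that are invariant under permutations and reflections of the coordinates.
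As far as we know, the order of the smallest eigenvalue and the number of exceptional eigenvalues have not been determined without such structure.

Our main results are Theorems \ref{main} and \ref{count}.
They state that no standardized log-concave distribution is worse than the ball by more than a constant factor, and that all but $8d$ eigenvalues of $\Pf$ obey a dimension free lower bound.

The proofs use the moment map of \cite{CK} and \cite{Klartag}.
Chen and Klartag \cite{Chen} and Letwin \cite{Letwin} recently used this map to bound variances of quadratic forms from above; see also the account in \cite{Bizeul}.
We borrow their computation with third derivatives.
The new steps are a reverse inequality for indefinite matrices (Lemma \ref{hessian}), an identity that converts a small value of $\Pf(A)$ into a large Dirichlet energy (Lemma \ref{identity}), and a truncation that bounds this energy by the trace norm of $A$.

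Section \ref{pearsonform} contains the main results and two consequences.
Products of balls show in Section \ref{balls} that the orders are right.
Star unimodal distributions are the subject of Section \ref{unimodality}.
The moment map is studied in Section \ref{momentmap}, and Theorems \ref{main} and \ref{count} are proved in Section \ref{proofs}.

\section{The Pearson form\label{pearsonform}}

Let $X$ be standardized with finite fourth moments.
For a symmetric matrix $A$ with eigenvalues $a_1,\dots,a_d$ we write $\|A\|_2^2=\sum a_i^2$ and $\|A\|_1=\sum|a_i|$.
Put
\begin{equation}\label{Q}
b=E\left[(X^\top AX)X\right],\qquad Q=X^\top AX-b\cdot X-\tr A .
\end{equation}
Then $EQ=0$ and $E(QX)=0$, so $Q$ is the residual of the linear regression of $X^\top AX$ on $X$.
Hence
\begin{equation}\label{residual}
\Pf(A)=EQ^2=\var(X^\top AX)-|b|^2=\min_{\alpha\in\R,\ \beta\in\R^d}E\left(X^\top AX+\beta\cdot X+\alpha\right)^2 .
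\end{equation}
We denote by $\lambda_1\leq\dots\leq\lambda_{d(d+1)/2}$ the eigenvalues of $\Pf$ with respect to the inner product $\tr(AB)$.
For a normal vector they are all equal to 2.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that for every $d$, every standardized random vector in $\R^d$ with a log-concave density and every symmetric matrix $A\neq0$
\begin{equation}\label{mainineq}
\Pf(A)\geq c\,\frac{\|A\|_2^4}{\|A\|_1^2}\geq \frac{c}{\operatorname{rank}A}\,\|A\|_2^2 .
\end{equation}
In particular $\lambda_1\geq c/d$.
\end{theorem}

\begin{theorem}\label{count}
For every standardized random vector in $\R^d$ with a log-concave density
\begin{equation}\label{countineq}
\sum_{j:\ \lambda_j<1/36}\lambda_j^{-1/2}\leq48\,d .
\end{equation}
Hence at most $8d$ eigenvalues are smaller than $1/36$, and $\lambda_j\geq\min\{1/36,\,(j/(48d))^2\}$ for all $j$.
\end{theorem}

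Our value of $c$ is very small, and we have not tried to improve it.
We mention two consequences for standardized log-concave $X$.

Theorem 8 of \cite{CW} gives an absolute constant $C$ such that $P(|q(X)|\leq\varepsilon(Eq^2(X))^{1/2})\leq C\sqrt\varepsilon$ for all nonzero quadratic polynomials $q$ and all $\varepsilon>0$.
Together with (\ref{residual}) and (\ref{mainineq}) this yields
\begin{equation*}
\sup_{\alpha,\beta}\,P\left(\left|X^\top AX+\beta\cdot X+\alpha\right|\leq\varepsilon\,\frac{\|A\|_2^2}{\|A\|_1}\right)\leq Cc^{-1/4}\sqrt\varepsilon .
\end{equation*}
For example, $\sum_i\pm X_i^2$ falls in a given interval of length $\varepsilon$ with probability ${\cal O}(\sqrt\varepsilon)$, uniformly in the dimension, the signs and the distribution.

Next consider regression on $\alpha+\beta\cdot X+X^\top AX$ with i.i.d. design points distributed as $X$ and independent errors of mean 0 and variance 1.
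By (\ref{residual}) the least squares estimator of $A$ has asymptotic covariance $\Pf^{-1}$, and the two theorems give
\begin{equation*}
\tr\Pf^{-1}\leq18\,d(d+1)+48\,d\,\lambda_1^{-1/2}\leq18\,d(d+1)+48\,c^{-1/2}d^{3/2} .
\end{equation*}
Thus under every log-concave design the total asymptotic variance is at most a constant times its value $d(d+1)/4$ under the normal design.

\section{Products of balls\label{balls}}

The uniform distribution on the ball of radius $\sqrt{k+2}$ in $\R^k$ is standardized and log-concave.
Under this distribution $|X|^2$ behaves like $(k+2)U^{2/k}$ with $U$ uniform on the unit interval.
By symmetry $b=0$, and so
\begin{equation}\label{ball}
\Pf(I)=\frac{k(k+2)^2}{k+4}-k^2=\frac{4k}{k+4} .
\end{equation}

\begin{theorem}\label{sharp}
Let $\Lambda_j(d)$ be the infimum of $\lambda_j$ over all standardized log-concave distributions on $\R^d$.
For $1\leq j\leq d$ we have
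\begin{equation*}
\max\left\{\frac cd,\ \left(\frac j{48d}\right)^2\right\}\leq\Lambda_j(d)\leq\frac{4j}d .
\end{equation*}
\end{theorem}
\noindent
{\bf Proof} \\
The lower bound is contained in Theorems \ref{main} and \ref{count}.
Let $X$ consist of $j$ independent blocks that are uniform on the ball in dimension $k=\lfloor d/j\rfloor$, completed by independent standard normal coordinates.
The projections onto the blocks span a $j$-dimensional space of matrices.
By (\ref{ball}) and independence, $\Pf(A)=4\|A\|_2^2/(k+4)$ on this space.
Hence $\lambda_j\leq4/(k+4)\leq4j/d$.
\hfill $\Box$ \\

So $\Lambda_1(d)$ has exact order $1/d$, and $\Lambda_j(d)$ stays away from zero if and only if $j/d$ does.
The first bound in (\ref{mainineq}) is also of the right order for every signature.
Indeed, if $A\neq0$ has all its eigenvalues in $\{-1,0,1\}$, then this bound equals $c$, whereas independent balls in the two nonzero eigenspaces give $\Pf(A)<8$.

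We do not know whether $\Lambda_j(d)$ has order $j/d$ for $1\ll j\ll d$, nor whether $\Lambda_1(d)$ is exactly $4/(d+4)$.

\section{Unimodality\label{unimodality}}

Following \cite{Olshen}, we call $X$ star unimodal with mode $a\in\R^d$ if it is distributed as $a+U^{1/d}(W-a)$, with $U$ uniform on the unit interval and independent of the random vector $W$.
This covers all densities that are nonincreasing along the rays from $a$, and for $d=1$ it is ordinary unimodality.

If $a=0$ and $W$ is uniform on the $2d$ points $\pm\sqrt{d+2}\,e_i$, then $X$ is standardized and $X_iX_j=0$ for $i\neq j$.
In this case $\Pf$ has $d(d-1)/2$ zero eigenvalues.
So Theorems \ref{main} and \ref{count} do not extend to this class, but (\ref{gap}) does.

\begin{theorem}\label{star}
Let $X$ be a standardized star unimodal random vector in $\R^d$ with finite fourth moments.
Then
\begin{equation}\label{starineq}
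\Pf(I)=E|X|^4-\left|E\left(|X|^2X\right)\right|^2-d^2\geq\frac{16\,d(d+3)}{(d+4)^3} .
\end{equation}
If the mean is a mode, then $\Pf(I)\geq4d/(d+4)$.
Both bounds are attained for every $d$.
\end{theorem}

For convex bodies, and without the skewness term, the second bound goes back to \cite{Bobkov}.
As in \cite{JR}, the proof passes from the moments of $X$ to those of $W$. \\

\noindent
{\bf Proof} \\
Every polynomial $g$ of degree at most four satisfies
\begin{equation}\label{Khin}
E\left[d\,g(X)+(X-a)\cdot\nabla g(X)\right]=d\,Eg(W),
\end{equation}
as is seen by taking $g$ homogeneous in $x-a$.
Write $s=|a|^2$, $Q(x)=|x|^2-b\cdot x-d$ as in (\ref{Q}), and $\ell(x)=t(a\cdot x-1)$ with $t\in\R$.
Then
\begin{equation*}
(x-a)\cdot\nabla Q=2Q+(b-2a)\cdot x+2d+a\cdot b,\qquad (x-a)\cdot\nabla\ell=t(a\cdot x-s) .
\end{equation*}
Since $Q(X)$ is orthogonal to all affine functions of $X$, (\ref{Khin}) with $g=(Q+\ell)^2$ becomes
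\begin{equation}\label{quad}
(d+4)\Pf(I)-4t(d+s)+t^2\left(d+(d+4)s\right)=d\,E\left(Q(W)+\ell(W)\right)^2\geq0 .
\end{equation}
For $t=4/(d+4)$ the terms with $s$ cancel and (\ref{starineq}) results.
For $s=0$ and $t=2$ we get the second bound, which the ball attains by (\ref{ball}).

To attain (\ref{starineq}) take $t=4/(d+4)$ and
\begin{equation*}
s=\frac{d(d+2)}{d+4},\qquad a=\sqrt s\,e_1,\qquad \rho^2=d+s+t=\frac{2(d+1)(d+2)}{d+4} .
\end{equation*}
Let $\xi$ take values in $[-\rho,\rho]$ and have mean $\sqrt s\,(d-1)/d$ and variance $(d+2)/d-s/d^2>0$.
This is possible because the required second moment is $\rho^2-(d-1)(d+2)/d\leq\rho^2$.
Put $W=-a+(\xi,\sqrt{\rho^2-\xi^2}\,\Theta)$, with $\Theta$ independent of $\xi$ and uniform on the unit sphere of $\R^{d-1}$.
For $d=1$ we have $\xi=\pm\rho$ and $\Theta$ is absent.
Then $W$ has mean $-a/d$ and covariance $(d+2)I/d-aa^\top/d^2$, which makes $X$ standardized.

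The polynomial $\phi(x)=|x+a|^2-\rho^2$ vanishes at $W$, and $E\phi(X)=-t$.
Hence (\ref{Khin}) with $g=x_i\phi$, $i=1,\dots,d$, gives $(d+1)(b+2a)+ta+2b=0$, that is, $b=(t-2)a$.
It follows that $Q+\ell=\phi$, so the right hand side of (\ref{quad}) is zero.
\hfill $\Box$ \\

For $d=1$ this example is the boundary inflated uniform distribution with an atom of mass $1/2$, which is the extremal distribution in \cite{Mokveld} and \cite{KvE}.

\section{The moment map\label{momentmap}}

In this section $X$ is standardized and regular.
By this we mean that its density equals $e^{-V}$ on a bounded open convex set $\Omega$ and zero elsewhere, where $V$ is convex and smooth and has bounded derivatives of all orders.

\subsection{Integration by parts}

We use the following facts from \cite{Klartag}, in particular its Theorem 1.1; existence and smoothness come from \cite{BB} and \cite{CK}.
There is a smooth convex function $\psi$ on $\R^d$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ is a diffeomorphism onto $\Omega$ that carries this density to the density of $X$.
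The Hessian $H=\nabla^2\psi$ is positive definite and bounded.

From now on $X=\nabla\psi(y)$ and $H$ are functions of $y\in\R^d$, expectations refer to $e^{-\psi(y)}dy$, and derivatives are taken in $y$, except that $\nabla V$ and $\nabla^2V$ denote the derivatives of $V$ at $X$.
For a vector field $z$ and functions $f,g$ put
\begin{equation*}
\delta z=\dv z-X\cdot z,\qquad Lf=\delta\left(H^{-1}\nabla f\right),\qquad \Gamma(f,g)=\nabla f\cdot H^{-1}\nabla g,\qquad\Gamma(f)=\Gamma(f,f) .
\end{equation*}
Since $e^{-\psi}\delta z=\dv(e^{-\psi}z)$, we have
\begin{equation}\label{div}
E\,\delta z=0
\end{equation}
whenever $z$ is locally Lipschitz and both $z$ and $\delta z$ are integrable.
In particular $E(gX)=E\nabla g$ if $g$ and $\nabla g$ are integrable, and so $EH=EXX^\top=I$.
Thus $H$ is a Stein kernel, as was noted in \cite{Fathi}.
The Brascamp--Lieb inequality \cite{BL} states that
\begin{equation}\label{BL}
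\var f\leq E\,\Gamma(f)
\end{equation}
for smooth square integrable $f$.

The change of variables formula reads $\log\det H=V(\nabla\psi)-\psi$.
Differentiating it once shows that $Lf=\tr(H^{-1}\nabla^2f)-\nabla V\cdot\nabla f$.
Differentiating it twice gives, entry by entry,
\begin{equation}\label{LH}
LH=R+H(\nabla^2V)H-H,\qquad R_{kl}=\tr\left(H^{-1}(\partial_kH)H^{-1}(\partial_lH)\right) .
\end{equation}
The matrices $R$ and $H(\nabla^2V)H$ are positive semidefinite, the latter by log-concavity.
Therefore
\begin{equation}\label{sub}
L\tr(BH)\geq-\tr(BH)\quad\mbox{for all positive semidefinite }B .
\end{equation}

Let ${\cal D}$ be the set of smooth bounded functions $f$ for which $\Gamma(f)$ and $Lf$ are integrable.
It is an algebra, because $L(fg)=fLg+gLf+2\Gamma(f,g)$.

\begin{lemma}\label{parts}
If $f$ is smooth and bounded and $Lf$ is bounded from below, then $f\in{\cal D}$.
If $f\in{\cal D}$ and $g$ is smooth and bounded with $E\Gamma(g)<\infty$, then $E(gLf)=-E\Gamma(f,g)$.
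\end{lemma}
\noindent
{\bf Proof} \\
For compactly supported $g$ the formula holds for every smooth $f$, by (\ref{div}).
Let $\zeta:\R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.
Put $\zeta_k=\zeta(\psi/k)$ and $G_k=k^{-2}\int_\psi^\infty\zeta'(t/k)^2dt$.
Both have compact support, as $\psi$ tends to infinity, and $G_k={\cal O}(1/k)$ uniformly.
Since $L\psi=d-\nabla V\cdot X$ is bounded,
\begin{equation*}
E\Gamma(\zeta_k)=-E\Gamma(\psi,G_k)=E(G_kL\psi)\to0 .
\end{equation*}
For the first claim we may assume $0\leq f\leq M$ and $Lf\geq-M$.
Then
\begin{equation*}
E\zeta_k^2\Gamma(f)=-E\zeta_k^2fLf-2E\zeta_kf\,\Gamma(f,\zeta_k)\leq M^2+2M\left(E\zeta_k^2\Gamma(f)\right)^{1/2}\left(E\Gamma(\zeta_k)\right)^{1/2},
\end{equation*}
so $E\Gamma(f)\leq M^2$.
Moreover $E\zeta_k(Lf+M)\leq M-E\Gamma(f,\zeta_k)\to M$, and $Lf$ is integrable by Fatou's lemma.
For the second claim let $k\to\infty$ in $E\zeta_kgLf=-E\zeta_k\Gamma(f,g)-Eg\Gamma(f,\zeta_k)$.
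\hfill $\Box$ \\

By (\ref{sub}) and linearity, all entries of $H$ belong to ${\cal D}$.

\subsection{Two-sided bounds for the Hessian}

For a symmetric matrix $A$ let $A=A_+-A_-$ be its decomposition into positive and negative parts, and let $|A|=A_++A_-$.
Put
\begin{equation*}
n_A=\tr(AHAH)=\|H^{1/2}AH^{1/2}\|_2^2,\qquad
\gamma_A=\sum_{k,l}(H^{-1})_{kl}\tr\left(A(\partial_kH)A(\partial_lH)\right) .
\end{equation*}
In an orthonormal basis of eigenvectors of $A$ these read
\begin{equation}\label{diag}
n_A=\sum_{i,j}a_ia_jH_{ij}^2,\qquad\gamma_A=\sum_{i,j}a_ia_j\Gamma(H_{ij}) .
\end{equation}
In particular $0\leq n_A\leq n_{|A|}$.
The upper bounds in (\ref{two}) below, and their proof, are from \cite{Chen} for $A=I$ and from \cite{Letwin}, \cite{Bizeul} in general.
What we need most is the lower bound.
For semidefinite $A$ it follows from Jensen's inequality, but for indefinite $A$ the sum in (\ref{diag}) has negative terms.

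\begin{lemma}\label{hessian}
For every symmetric matrix $A$
\begin{equation}\label{two}
\tfrac14\|A\|_2^2\leq En_A\leq2\|A\|_2^2,\qquad E\gamma_{|A|}\leq\|A\|_2^2 .
\end{equation}
If $\|A\|_2=1$, then $m=n_{|A|}^{1/2}$ satisfies $E\Gamma(m)\leq1$ and $Em^3\leq12$.
\end{lemma}
\noindent
{\bf Proof} \\
Put $r_A=\tr(AHAR)$.
Since $AHA$ is positive semidefinite, (\ref{LH}) gives
\begin{equation*}
\tfrac12Ln_A=\gamma_A+\tr(AHA\,LH)\geq\gamma_A+r_A-n_A .
\end{equation*}
Fix a point $y$.
Diagonalizing $H^{1/2}AH^{1/2}$ we find vectors $f_i$ and numbers $s_i$ with $f_i^\top Hf_j={\bf 1}_{[i=j]}$, $H^{-1}=\sum f_if_i^\top$ and $A=\sum s_if_if_i^\top$.
The numbers $t_{ijk}=\nabla^3\psi(f_i,f_j,f_k)$ are symmetric in their indices, and
\begin{equation*}
\gamma_A=\sum_{i,j,k}s_is_jt_{ijk}^2,\qquad r_A=\sum_{i,j,k}s_i^2t_{ijk}^2 .
\end{equation*}
Consequently
\begin{equation*}
2(r_A-\gamma_A)=\sum_{i,j,k}(s_i-s_j)^2t_{ijk}^2\geq0,\qquad
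3(r_A+2\gamma_A)=\sum_{i,j,k}(s_i+s_j+s_k)^2t_{ijk}^2\geq0 ,
\end{equation*}
which shows that
\begin{equation}\label{pointwise}
\tfrac12Ln_A+n_A\geq\max\{2\gamma_A,\,-\gamma_A\} .
\end{equation}
Write $N(A)=En_A$ and $D(A)=E\gamma_A$.
As $n_A\in{\cal D}$, we have $ELn_A=0$ and hence
\begin{equation}\label{ND}
-N(A)\leq D(A)\leq\tfrac12N(A) .
\end{equation}

By $EH=I$ and (\ref{diag}), $N(A)=\|A\|_2^2+\sum a_ia_j\var H_{ij}$.
For positive semidefinite $A$, (\ref{BL}) and (\ref{ND}) therefore give
\begin{equation*}
\|A\|_2^2\leq N(A)\leq\|A\|_2^2+D(A)\leq\|A\|_2^2+\tfrac12N(A) .
\end{equation*}
Applied to $|A|$, this proves the upper bounds in (\ref{two}).

For general $A$ put $N_0=N(A_+)+N(A_-)\geq\|A\|_2^2$.
By (\ref{BL}) and both halves of (\ref{ND}),
\begin{equation*}
N_0-N(A)=2\sum_{a_i>0>a_j}|a_ia_j|\var H_{ij}\leq D(A_+)+D(A_-)-D(A)\leq\tfrac12N_0+N(A) .
\end{equation*}
Thus $N(A)\geq N_0/4$, which proves the lower bound.

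Finally let $\|A\|_2=1$.
The function $m$ is the Euclidean norm of the array $(|a_ia_j|^{1/2}H_{ij})$.
It is smooth, positive and bounded, and $\Gamma(m)\leq\gamma_{|A|}$, so $E\Gamma(m)\leq1$.
From $\frac12Lm^2=mLm+\Gamma(m)$ and (\ref{pointwise}) we get $mLm\geq\Gamma(m)-m^2$.
Hence $m\in{\cal D}$.
Multiplying this inequality by $m$ and using Lemma \ref{parts} we find $3E\,m\Gamma(m)\leq Em^3$.
Now (\ref{BL}) gives $\var m^{3/2}\leq\frac94E\,m\Gamma(m)\leq\frac34Em^3$, and so
\begin{equation*}
Em^3\leq4\left(Em^{3/2}\right)^2\leq4\left(Em^2\right)^{3/2}\leq4\cdot2^{3/2}<12 .
\end{equation*}
\hfill $\Box$

\subsection{The residual of a quadratic form}

Fix $A$, let $b$ and $Q$ be as in (\ref{Q}), and put
\begin{equation*}
\sigma=\Pf(A)^{1/2},\qquad u_A=\tr(AH)-\tr A,\qquad v=AX-\tfrac12b,\qquad\omega=v^\top Hv .
\end{equation*}
Note that $Eu_A=0$, $\nabla Q=2Hv$ and $|v\cdot\nabla f|\leq(\omega\,\Gamma(f))^{1/2}$.

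\begin{lemma}\label{identity}
At every point
\begin{equation}\label{key}
n_A=\delta(AHv)-v\cdot\nabla u_A+\omega+\tfrac12b^\top Hv .
\end{equation}
Furthermore
\begin{equation}\label{keymean}
En_A=E\omega-E(v\cdot\nabla u_A) .
\end{equation}
If $\|A\|_2=1$ and $\sigma\leq1/6$, then $E\omega\leq3\sigma/4\leq1/8$.
\end{lemma}
\noindent
{\bf Proof} \\
The Jacobian matrix of $v$ is $AH$.
By the symmetry of the third derivatives of $\psi$,
\begin{equation*}
\dv(AHv)=\sum_{i,j,k}A_{ij}(\partial_i\partial_j\partial_k\psi)v_k+\tr(AHAH)=v\cdot\nabla u_A+n_A .
\end{equation*}
Since $X\cdot AHv=\omega+\frac12b^\top Hv$, this is (\ref{key}).
The field $AHv$ is bounded, $v\cdot\nabla u_A$ is integrable, and $2E(Hv)=E\nabla Q=E(QX)=0$.
So (\ref{keymean}) follows from (\ref{div}).

Next consider
\begin{equation}\label{w}
w=\delta v=u_A-Q-\tfrac12b\cdot X .
\end{equation}
Applying (\ref{div}) to the fields $u_Av$, $Qv$ and $X_iv$ we obtain
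\begin{equation*}
E(wu_A)=En_A-E\omega,\qquad E(wQ)=-2E\omega,\qquad E(wX)=-E(Hv)=0 .
\end{equation*}
For $\|A\|_2=1$ these identities, (\ref{two}) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{wbound}
Ew^2=En_A+E\omega\leq2+E\omega,\qquad E\omega\leq\tfrac12\sigma\,(2+E\omega)^{1/2} .
\end{equation}
If $\sigma\leq1/6$, the last inequality forces $E\omega\leq1/4$, and then it gives $E\omega\leq3\sigma/4$.
\hfill $\Box$ \\

The first inequality of the next lemma is the semidefinite case of the theorem of \cite{Letwin}.
We include its short derivation.

\begin{lemma}\label{upper}
If $A$ is positive semidefinite with $\|A\|_2\leq1$, then $\var(X^\top AX)\leq8$, $|b|\leq3$ and $Eu_A^2\leq36$.
\end{lemma}
\noindent
{\bf Proof} \\
By homogeneity and continuity we may take $A$ positive definite with $\|A\|_2=1$.
Barthe and Klartag \cite{BK} prove the following for a log-concave random vector $Z$.
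If $f$ is smooth, $f(Z)$ and $\nabla f(Z)$ are square integrable and $E\nabla f(Z)=0$, then
\begin{equation*}
\var f(Z)\leq\sum_i\|\partial_if\|_{-1}^2,\qquad
\|g\|_{-1}=\sup\left\{E\,g(Z)\varphi(Z):\ E|(\nabla\varphi)(Z)|^2\leq1\right\},
\end{equation*}
where $\varphi$ runs over the locally Lipschitz square integrable functions.
Take $Z=A^{1/2}X$ and $f(z)=|z|^2$.
By (\ref{div}), $EZ\varphi(Z)=E\,A^{1/2}HA^{1/2}(\nabla\varphi)(Z)$.
Hence $\sum_i\|z_i\|_{-1}^2\leq En_A\leq2$ and
\begin{equation*}
\sigma^2+|b|^2=\var(X^\top AX)\leq8 .
\end{equation*}
Now (\ref{wbound}) gives $E\omega\leq4$ and $Ew^2\leq6$, and (\ref{w}) gives $(Eu_A^2)^{1/2}\leq\sqrt6+\sqrt8<6$.
\hfill $\Box$

\section{Proofs\label{proofs}}

It suffices to prove (\ref{mainineq}) and (\ref{countineq}) for regular $X$.
Indeed, add to $X$ an independent centered normal vector with covariance $\varepsilon I$, condition the sum on the ball of radius $1/\varepsilon$, and standardize.
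The resulting vector is log-concave and regular.
As $\varepsilon\downarrow0$ its moments of order at most four converge to those of $X$, and hence so do its Pearson form and the eigenvalues of this form.
Both inequalities survive the limit.

\subsection{Proof of Theorem \ref{main}}

The second inequality in (\ref{mainineq}) is the Cauchy--Schwarz inequality.
For the first one let $\|A\|_2=1$ and $T=\|A\|_1\geq1$.
We have to bound $\sigma T$ from below, so we may assume $\sigma\leq1/6$.
We shall integrate (\ref{key}) against a cutoff function that keeps most of $n_A$ and little of the energy of $u_A$.

Write $u_\pm=u_{A_\pm}$, so that $u_A=u_+-u_-$, and let $m$ be as in Lemma \ref{hessian}.
Put $K=2400$.
Let $\eta:\R\to[0,1]$ be smooth, equal to 1 on $[-K,K]$ and to 0 outside $[-2K,2K]$, with $|\eta'|\leq1$.
Define
\begin{equation*}
\chi=\eta(u_+)\,\eta(u_-)\,\eta(m),\qquad S=\{|u_+|\leq2K,\ |u_-|\leq2K,\ m\leq2K\} .
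\end{equation*}
Both $\chi$ and $\nabla\chi$ vanish outside $S$.
By Lemmas \ref{hessian} and \ref{upper} and Chebyshev's inequality, $P(\chi<1)\leq(36+36+2)/K^2$.
Since $n_A\leq m^2$, H\"older's inequality gives
\begin{equation*}
E(1-\chi)n_A\leq12^{2/3}\left(74/K^2\right)^{1/3}\leq\tfrac18 .
\end{equation*}
The lower bound in (\ref{two}) therefore implies
\begin{equation}\label{low}
E\,\chi n_A\geq\tfrac18 .
\end{equation}

Next we bound the energy on $S$.
Let $\varphi:\R\to[0,5K]$ be smooth and nondecreasing with $\varphi'=1$ on $[-2K,2K]$.
By Lemma \ref{parts}, (\ref{sub}) and $EH=I$,
\begin{equation*}
E\,{\bf 1}_S\Gamma(u_\pm)\leq E\,\varphi'(u_\pm)\Gamma(u_\pm)=-E\,\varphi(u_\pm)Lu_\pm\leq E\,\varphi(u_\pm)\tr(A_\pm H)\leq5K\tr A_\pm .
\end{equation*}
Together with $E\Gamma(m)\leq1$ this shows $E\,{\bf 1}_S\{\Gamma(u_+)+\Gamma(u_-)+\Gamma(m)\}\leq6KT$, and hence
\begin{equation}\label{energy}
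E\,{\bf 1}_S\Gamma(u_A)\leq12KT,\qquad E\,\Gamma(\chi)\leq18KT .
\end{equation}

We have $|H^{1/2}AHv|\leq\|H^{1/2}AH^{1/2}\|_2\,\omega^{1/2}\leq m\,\omega^{1/2}$.
As $m\leq2K$ on $S$, it follows that
\begin{equation*}
|\nabla\chi\cdot AHv|\leq2K\left(\omega\,\Gamma(\chi)\right)^{1/2} .
\end{equation*}
Moreover $E|b^\top Hv|\leq(Eb^\top Hb)^{1/2}(E\omega)^{1/2}=|b|(E\omega)^{1/2}$, and $|b|\leq6$ by Lemma \ref{upper} applied to $A_+$ and $A_-$.
Multiply (\ref{key}) by $\chi$ and apply (\ref{div}) to the bounded field $\chi AHv$.
With (\ref{energy}) and $E\omega\leq1/8$ we arrive at
\begin{eqnarray*}
E\,\chi n_A&=&-E\,\nabla\chi\cdot AHv-E\,\chi\,v\cdot\nabla u_A+E\,\chi\omega+\tfrac12E\,\chi\,b^\top Hv\\
&\leq&(E\omega)^{1/2}\left\{2K\sqrt{18KT}+\sqrt{12KT}+1+3\right\}\ \leq\ 10\,K^{3/2}\,(T\,E\omega)^{1/2} .
\end{eqnarray*}
By (\ref{low}) and $E\omega\leq3\sigma/4$ this means $\sigma T\geq(4800K^3)^{-1}$.
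So (\ref{mainineq}) holds with $c=(4800K^3)^{-2}$.
\hfill $\Box$

\subsection{Proof of Theorem \ref{count}}

Let $A_1,A_2,\dots$ be orthonormal eigenvectors of $\Pf$, with $\Pf(A_j)=\lambda_j$.
Suppose $\lambda_j<1/36$.
By (\ref{two}) and Lemma \ref{identity}, applied to $A=A_j$,
\begin{equation*}
\tfrac14\leq En_{A_j}\leq E\omega+\left(E\omega\;E\Gamma(u_{A_j})\right)^{1/2}\leq\tfrac18+\left(\tfrac34\lambda_j^{1/2}\,E\Gamma(u_{A_j})\right)^{1/2} .
\end{equation*}
Hence $\lambda_j^{-1/2}\leq48\,E\Gamma(u_{A_j})$.

Write $H^{-1}=\sum_kf_kf_k^\top$ at a given point, and let $\partial_{f_k}$ denote differentiation in the direction $f_k$.
Parseval's identity in the space of symmetric matrices gives
\begin{equation*}
\sum_j\Gamma(u_{A_j})=\sum_k\sum_j\left(\tr(A_j\,\partial_{f_k}H)\right)^2=\sum_k\|\partial_{f_k}H\|_2^2=\gamma_I .
\end{equation*}
Since $E\gamma_I\leq d$ by (\ref{two}), this proves (\ref{countineq}).

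Each term in (\ref{countineq}) exceeds 6, so there are at most $8d$ terms.
If $\lambda_j<1/36$, then the first $j$ terms add up to at least $j\lambda_j^{-1/2}$, which gives the last assertion.
\hfill $\Box$

\end{document}
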